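# Counting the Satisfying Assignments of Read-Once Formulas Using Parallel Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellerstein and Karpinski showed that the satisfying assignments of a monotone read-once formula can be counted in polynomial time with a membership oracle. They asked how far randomness and parallelism can speed up their algorithms. We answer this question for counting, up to polylogarithmic factors, for randomized algorithms that make polynomially many queries per round. Let $\alpha=\log_{\sqrt5-1}2$ and $\gamma=1/(1+\alpha)$. Estimating the count within a factor of 2 takes
$$\tilde\Theta\big(n^{(1+\gamma)/2}\big)=\tilde\Theta\big(n^{0.617\ldots}\big)$$
rounds. The answer is the same for every factor between $1+2^{-\sqrt n}$ and $2^{\sqrt n}$, and we determine the trade-off between rounds and accuracy on both sides of this range. The same bound holds for sampling a nearly uniform satisfying assignment and for finding a smallest minterm. The lower bounds are unconditional, and the algorithms run in polynomial time.

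## 1. Introduction

Let $V$ be a set of $n$ variables. A *monotone read-once formula* is a tree of AND and OR gates whose leaves are distinct members of $V$. We identify an assignment with the set of variables it makes true. A *membership query* $A\subseteq V$ returns $f(A)$. We write $\#f$ for the number of satisfying assignments of $f$.

Our algorithms are randomized and must succeed with probability $2/3$. They work in *rounds*. A round consists of at most $n^c$ simultaneous queries, where $c$ is a constant depending on the algorithm. Logarithms are to base 2, and a tilde hides powers of $\log n$.

How many rounds does it take to count? Hellerstein and Karpinski compute $\#f$ by learning $f$ with $O(n^3)$ queries [HK, Theorem 6]. Angluin, Hellerstein and Karpinski reduced this to $O(n^2)$ queries [AHK]. Bshouty and Cleve showed that exact learning has no efficient parallel algorithm [BC, Bs]. Their result leaves approximate counting open, since an approximate counter may ignore much of the formula. Karp, Upfal and Wigderson showed that a minterm of an arbitrary monotone function can be found in $O(\sqrt n)$ rounds, and that $\tilde\Omega(n^{1/3})$ rounds are necessary [KUW]. Their hard functions use threshold gates, so they lie outside our class. We know of no earlier polynomial lower bound, or upper bound of the form $n^{1-\Omega(1)}$, on the rounds needed to approximate $\#f$ within a constant factor.

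Call $Z$ a *$\lambda$-estimate* if $2^{-\lambda}\#f\le Z\le 2^\lambda\#f$. Put
$$\alpha=\log_{\sqrt5-1}2=3.270\ldots,\qquad \gamma=\frac1{1+\alpha}=0.234\ldots,$$
$$\kappa(\lambda)=\begin{cases} n/\lambda & \text{if } \sqrt n\le\lambda\le n/\log^3n,\\ \sqrt n & \text{if } 2^{-\sqrt n}\le\lambda\le\sqrt n,\\ \log(1/\lambda)&\text{if } 2^{-n}\le\lambda\le 2^{-\sqrt n}.\end{cases}$$
Our main result is that, for $\lambda$ in these ranges, computing a $\lambda$-estimate takes
$$\tilde\Theta\big(n^\gamma\,\kappa(\lambda)^{1-\gamma}\big)\ \text{ rounds.}$$

Section 2 proves the lower bound. It combines staggered hidden thresholds, as in [KUW], with a chain of stages that hide one another, as in [BC, Bs]. The thresholds are built by Valiant's amplification method [V]. The new ingredient is a stage that takes many rounds to switch off, yet contributes almost nothing to the count.

Section 3 collects tools. Section 4 shows that $O(\kappa(\lambda))$ batches of minterm and maxterm searches suffice for counting, by adding a sampling step to the method of [HK]. Section 5 shows that $k\le n$ adaptive batches cost only $\tilde O(n^\gamma k^{1-\gamma})$ rounds in total. This rests on Boppana's theorem that Valiant's amplification is optimal [Bo]. Section 6 treats sampling and minterms.

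## 2. Formulas That Hide Their Number of Satisfying Assignments

Let $\mu_p(g)$ be the probability that $g=1$ when the variables are independently true with probability $p$. Let $\mu=\mu_{1/2}$ and $\psi=(3-\sqrt5)/2$.

**Lemma 1** [V; see also Bo]: For $0<\delta,\varepsilon\le1/4$ there is a monotone read-once formula $g$ with $O(\delta^{-\alpha}\log^2(1/\varepsilon))$ leaves such that $\mu_{\psi-\delta}(g)\le\varepsilon$ and $\mu_{\psi+\delta}(g)\ge1-\varepsilon$.

The formula is obtained by iterating $(x_1\vee x_2)\wedge(x_3\vee x_4)$. We need to move its threshold. A *block* for the interval $[a,b]$ is a monotone read-once formula $g$ with $\mu_a(g)\le\varepsilon$ and $\mu_b(g)\ge1-\varepsilon$.

**Lemma 2:** Every interval $[a,b]\subseteq[0.5,0.9]$ of length $w>0$ has a block with $O(w^{-\alpha}\log(1/w)\log^2(1/\varepsilon))$ leaves. The constant is absolute.

**Proof:** Let $p=(a+b)/2$. Replacing a formula $\sigma$ by $x\wedge\sigma$ or $x\vee\sigma$, with $x$ new, changes $u=\mu_p(\sigma)$ to $pu$ or $p+(1-p)u$. These two maps multiply distances by at most $0.9$, and their images cover $[0,1]$. Hence some $\sigma$ with $O(\log(1/w))$ leaves has $|\mu_p(\sigma)-\psi|\le w/20$.

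Russo's formula and the Poincaré inequality give $\frac{d}{dq}\mu_q\ge4\mu_q(1-\mu_q)$ for every monotone function. The slope is thus at least $3/4$ while $\mu_q(\sigma)\in[1/4,3/4]$. It follows that $\mu_a(\sigma)\le\psi-w/4$ and $\mu_b(\sigma)\ge\psi+w/4$. Substitute disjoint copies of $\sigma$ into the formula of Lemma 1, with $\delta=w/4$. □

Fix the query bound $n^c$, let $n$ be large, and put $\varepsilon=n^{-c-4}$. The construction has positive integer parameters $k,r,L$.

Cut $[0.5,0.9]$ into consecutive intervals $J_1,\dots,J_{2r+1}$. The first is $[0.5,0.6]$, the last is $[0.8,0.9]$, and the others have equal length. For each *stage* $i=1,\dots,k$, take the following formulas, all on disjoint leaves.

- $C_{i,1}$ is the AND of $L$ blocks for $J_1$.
- $C_{i,j}$ is a block for $J_j$, for $2\le j\le r$.
- $D_{i,j}$ is a block for $J_{2r+1-j}$, for $1\le j\le r$.
- $B_i$ is a block for $J_{2r+1}$.

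For $z\in\{0,1\}$ define
$$M_{i,j}=C_{i,j}\wedge(D_{i,j}\vee M_{i,j+1}),\qquad M_{i,r+1}=0,$$
$$F_i=M_{i,1}\vee(B_i\wedge F_{i+1}),\qquad F_{k+1}=z.$$
Label the leaves by a uniformly random injection into $V$, the same for both values of $z$. Let $f^z$ be the resulting function $F_1$. Both $f^0$ and $f^1$ are monotone read-once.

There are $O(kL\log^2n+kr^{1+\alpha}\log^3n)$ leaves. So there is a constant $c_1$ such that, whenever
$$kL\log^2n\le n/c_1\quad\text{and}\quad k\log^3n\le n/c_1,\tag{1}$$
the construction fits in $V$ with $r=\lfloor(n/(c_1k\log^3n))^\gamma\rfloor\ge1$. We always use this $r$. Then $kr=\tilde\Omega(n^\gamma k^{1-\gamma})$.

**Lemma 3:** Run any algorithm on $f^0$ and on $f^1$ with the same coins. With probability $1-o(1)$, the two functions agree on every query made in the first $kr$ rounds.

**Proof:** Fix the coins. Name the rounds
$$(1,r),(1,r-1),\dots,(1,1),(2,r),\dots,(k,1).$$
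Consider a simulated run in which round $(i,j)$ is answered by the formula $F_1$ with $F_i$ replaced by $M_{i,j}$. This formula does not involve $z$. It suffices to show that, with probability $1-o(1)$, all simulated answers are correct for both functions.

The queries of round $(i,j)$ depend only on the labels in stages $1,\dots,i-1$ and in $M_{i,j+1}$. Condition on these labels, and let $U$ be the set of variables they leave unused. Fix a query $Q$ of the round and let $p=|Q\cap U|/|U|$.

Pad the remaining leaves with dummies so that they number $|U|$. Then $Q$ makes a uniformly random set of $p|U|$ of them true. This is the $p$-biased distribution conditioned on its most likely size, an event of probability at least $1/(n+1)$. So, except with probability $n(n+1)\varepsilon$, every remaining block behaves as intended: if its interval is $[a,b]$, it is 0 when $p\le a$ and 1 when $p\ge b$. Assume this.

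*Case 1:* $p\le\min J_j$. Then $C_{i,j}=0$, $B_i=0$, and $D_{i,l}=0$ for $l<j$. Hence $M_{i,j}=0$ and $F_i=0$.

*Case 2:* $p\ge\max J_{2r+1-j}$. Then $D_{i,j}=1$, and $C_{i,l}=1$ for $l\le j$. Hence $M_{i,j}=1$ and $F_i=1$.

*Case 3:* $p$ lies between these bounds. Then $B_i=0$, and for $l<j$ we have $C_{i,l}=1$ and $D_{i,l}=0$. Hence $F_i=M_{i,j}$.

In each case the simulated answer is correct. There are at most $krn^c\le n^{c+1}$ queries, so the total failure probability is $O(1/n)$. □

**Theorem 1:** For $2^{-n}\le\lambda\le n/\log^3n$, computing a $\lambda$-estimate for monotone read-once formulas requires $\tilde\Omega(n^\gamma\kappa(\lambda)^{1-\gamma})$ rounds.

**Proof:** It suffices to choose $k=\tilde\Omega(\kappa(\lambda))$ and $L$ so that (1) holds and $\mu(f^1)>2^{2\lambda}\mu(f^0)$. No output is then correct for both functions. By Lemma 3, the two success probabilities of a $kr$-round algorithm sum to at most $1+o(1)$.

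Let $\beta=O(\log^2n)$ be the number of leaves of $B_i$. If $f^0=1$, then some $C_{i,1}$ is 1. If every $B_i$ is 1, then $f^1=1$. Therefore
$$\mu(f^0)\le k2^{-L},\qquad \mu(f^1)\ge2^{-k\beta},\qquad \mu(f^1)-\mu(f^0)\ge2^{-k(\beta+1)}.\tag{2}$$
The last inequality counts assignments on which every $B_i$ is 1 and every $C_{i,1}$ is 0. Let $c_2$ be a sufficiently large constant.

*Case 1:* $\lambda\ge\sqrt n$. Take $L=\lceil3\lambda\rceil$ and $k=\lfloor n/(c_2\lambda\log^2n)\rfloor$. Then (1) holds and $k\beta+\log k<n/\lambda\le\lambda$. The first two inequalities of (2) give the gap.

*Case 2:* $2^{-\sqrt n}\le\lambda<\sqrt n$. Use the formulas constructed for $\lambda=\sqrt n$.

*Case 3:* $\lambda<2^{-\sqrt n}$. Take $L=1$ and $k=\lfloor\log(1/\lambda)/(c_2\log^3n)\rfloor$. Then (1) holds, and
$$\log\frac{\mu(f^1)}{\mu(f^0)}\ge\log\big(1+2^{-k(\beta+1)}\big)\ge2^{-k(\beta+1)}>2\lambda.\qquad\square$$

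## 3. Preliminaries

From now on $f$ is a nonconstant monotone read-once function. In its tree, AND and OR gates alternate and each has at least two children. For a node $v$, let $f_v$ be its subformula and $V_v$ its set of leaves. Given a path in the tree, a *side child* is a child of a gate on the path that is not itself on the path. We write $A+x$ and $A-x$ for adding and removing an element.

A *minterm* is a minimal $S$ with $f(S)=1$. A *maxterm* is a minimal $T$ with $f(V-T)=0$. The *minterm graph* has the leaves as vertices and joins two leaves if they lie in a common minterm. The following facts are standard.

**Lemma 4** [KLNSW, HK]:

(a) Two leaves are adjacent iff their lowest common ancestor is an AND gate. Minterms are the maximal cliques, and maxterms are the maximal independent sets.

(b) A minterm and a maxterm share exactly one variable.

(c) If a minterm (maxterm) of $f$ meets $V_v$, the intersection is a minterm (maxterm) of $f_v$.

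(d) Fixing variables gives a constant, or a monotone read-once function whose minterm graph is an induced subgraph of that of $f$.

(e) The subgraph induced on a set $H$ of leaves determines, in polynomial time, the tree pruned to $H$, with unary gates suppressed and adjacent equal gates merged.

A set of leaves is *charted* if the algorithm knows the subgraph it induces. The next test is dual to Step 4c of [HK].

**Lemma 5:** Given a minterm $S_x\ni x$ for every $x\in H$, one round charts $H$.

**Proof:** If $y\in S_x$ or $x\in S_y$, then $x$ and $y$ are adjacent. Otherwise query $(S_x\cup S_y)-\{x,y\}$. The answer is 0 iff some maxterm avoids this set. By Lemma 4(b), this happens iff some maxterm contains both $x$ and $y$. □

**Lemma 6:** Let $H\subseteq W$ be charted. One round finds a formula for the function $g(A)=f((W-H)\cup A)$, $A\subseteq H$. If $f(W)=1$, it also yields a set $W'$ with $W-H\subseteq W'\subseteq W$ such that $f(W')=1$ and $f(W'-x)=0$ for all $x\in W'\cap H$.

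**Proof:** Let $N_x$ be the set of neighbors of $x$ in $H$. Suppose $g$ depends on $x$, and consider the path to $x$ in the tree of $g$. The assignment $N_x$ makes the side children of AND gates true and those of OR gates false. So $g$ depends on $x$ iff $g(N_x)\ne g(N_x+x)$. These queries determine $g$ by Lemma 4(d,e). Let $W'$ be $W-H$ together with a minterm of $g$, which is empty if $g\equiv1$. □

We call the passage from $W$ to $W'$ *trimming* $H$.

A variable is *pivotal* for $g$ on an assignment if flipping it changes $g$. Let $I_p(x)$ be the probability that $x$ is pivotal at bias $p$. Russo's formula states that $\frac d{dp}\mu_p(g)=\sum_xI_p(x)$.

**Lemma 7** [Bo]: There is an absolute constant $c_0$ such that every monotone read-once $g$ with at most $s$ leaves satisfies $p(1-p)\sum_xI_p(x)\le c_0s^{1/\alpha}$ for all $p\in(0,1)$.

Only the case $p=1/2$, the bound on average sensitivity, need be quoted (see also [IK]). For $p<1/2$, let the restriction $\rho$ fix each variable to 0 with probability $1-2p$. Then $\mu_{2pu}(g)=\mathbb E\,\mu_u(g|_\rho)$, and we differentiate at $u=1/2$. The case $p>1/2$ is dual.

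## 4. Counting with Minterm and Maxterm Oracles

In this section we allow two further oracles, named after procedures in [HK]. If $W$ contains a minterm, Findmin$(W)$ returns one. Findmax$(W)$ does the same for maxterms. A *batch* consists of polynomially many simultaneous calls.

The algorithm keeps a collection MIN of minterms, whose union is $X$. It returns the function
$$f^X(A)=f(A\cap X),$$
which satisfies $f^X\le f$. To *cover* a maxterm $T$ means to add Findmin$((V-T)+y)$ to MIN for each $y\in T$. That minterm must contain $y$, so afterwards $T\subseteq X$.

**Algorithm 1:**

1. Let MIN consist of Findmin$(V)$.
2. Repeat $k$ times:
   - **2a.** Let $X^-:=X$. For each $x\in X^-$, choose $S_x\in$ MIN containing $x$, let $T_x:=$ Findmax$((V-S_x)+x)$, and cover $T_x$. Chart $X$.
   - **2b.** For each $x\in X^-$ and each node $v$ on the path from $x$ to the root, draw $3n$ uniformly random sets $A\subseteq V$. For each, query $A^v=(A\cup(S_x-V_v))-(T_x-V_v)$.
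   - **2c.** For each of these queries, if $f(A^v)=1$, add Findmin$(A^v)$ to MIN. Otherwise cover Findmax$(V-A^v)$.
3. Chart $X$, and find $f^X$ by Lemma 6 with $H=W=X$.

An iteration uses four batches and two rounds.

We first check that Step 2b can be performed. Note that $S_x\cap T_x=\{x\}$. On the path to $x$, the set $S_x$ meets every side child of an AND gate, and $T_x$ meets every side child of an OR gate. So pruning the tree to the charted set $S_x\cup T_x$ preserves every gate of this path. Lemma 4(e) then gives $S_x-V_v$ and $T_x-V_v$ for each $v$ on the path.

Let $X_t$ be the set $X$ after $t$ iterations. Say that $X$ *touches* $v$ if it meets $V_v$. Say that $X$ *decides* $v$ on $A$ if $f_v(A\cap X)=f_v(A\cup(V-X))$.

**Property 1:** If $X_{t-1}$ touches $v$, then $X_t$ touches all children of $v$. In particular, $X_t$ touches every node of depth at most $t$.

To see this, take $x\in X_{t-1}\cap V_v$. Either $S_x$ or $T_x$ meets every child of $v$.

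**Property 2:** If $X_{t-1}$ touches $v$, then $X_t$ decides $v$ on at least half of all assignments.

For polynomial $k$, this holds for all $t$ and $v$ except with exponentially small probability. Under $A^v$, the side children above $v$ are true at AND gates and false at OR gates. So $f(A^v)=f_v(A)$.

If this value is 1, the minterm found in Step 2c meets $T_x$, and can only do so inside $V_v$. Hence $A\cap X_t$ contains a minterm of $f_v$. If the value is 0, the maxterm found meets $S_x$ inside $V_v$. Hence $X_t-A$ contains a maxterm of $f_v$. Thus $X_t$ decides $v$ on all $3n$ samples.

A fixed set that decides $v$ on fewer than half of all assignments does so on all the samples with probability at most $2^{-3n}$. A union bound over the $2^n$ sets finishes the argument, as in Occam's razor [BEHW].

We assume both properties from now on.

**Lemma 8:** Let $0<\theta<1$, $q=\lceil\sqrt n\,\rceil$ and $k=4q+2\lceil\log(n/\theta)\rceil$. Then $\mu(f^X)\ge(1-\theta)\mu(f)$.

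**Proof:** Fix $X=X_k$, and let $A$ be a fresh uniform assignment. For a node $v$ above a node $u$, consider the gates on the path from $v$ to $u$, excluding $u$. Let $E(v,u)$ be the event that

- every side child of these AND gates is true on $A$, and
- every side child of these OR gates is false on $A\cap X$.

When a path is cut into segments, this event is the intersection of the events of the segments. Those involve disjoint variables, so they are independent.

Suppose $f(A)=1$ and $f(A\cap X)=0$. Every gate with these two values has a child with the same two values. Descending in this way, we reach a leaf $x\notin X$ for which $E(\mathrm{root},x)$ holds. It therefore suffices to show that
$$\Pr E(\mathrm{root},x)\le\theta\mu(f)/n\quad\text{for each leaf }x\notin X.$$

Let $w_t$ be the highest node on the path to $x$ that $X_t$ does not touch. Let $t\le k-2$. By Property 1, $X_{t+1}$ touches $w_t$. By Property 2, $X_{t+2}$ decides $w_t$ with probability at least $1/2$. On the event $E(w_t,w_{t+2})$ it does not: the node $w_{t+2}$ is false on $A\cap X_{t+2}$ and true on $A\cup(V-X_{t+2})$, and both values propagate up to $w_t$. Hence
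$$\Pr E(w_t,w_{t+2})\le1/2.\tag{3}$$

The node $w_{2q}$ has depth greater than $2q$, so at least $q$ OR gates lie above it. Their side children have disjoint leaf sets. One of these gates therefore has a side child with at most $n/q\le q$ leaves. If that child is true, and so are the side children of all higher AND gates, then $f=1$. Hence
$$\mu(f)\ge2^{-q}\Pr E(\mathrm{root},w_{2q}).\tag{4}$$
Using (4), and then (3) for $t=2q,2q+2,\dots,k-2$, we get
$$\Pr E(\mathrm{root},x)\le2^q\mu(f)\,2^{-(k-2q)/2}\le\theta\mu(f)/n.\qquad\square$$

**Lemma 9:** If $j\ge1$ is an integer and $k\ge2(j-1)$, then $\mu(f^X)\ge2^{-n/j}\mu(f)$.

**Proof:** Since $X$ is a union of minterms, every touched node $v$ has $\mu(f_v^X)\ge2^{-|V_v|}$. For such $v$ put $\ell_v=\log(\mu(f_v)/\mu(f_v^X))$. We show by induction on $j$ that $\ell_v\le|V_v|/j$ whenever $v$ and its descendants within distance $2(j-1)$ are touched. The case $j=1$ has just been noted.

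Let $j\ge2$. Consider an OR gate $u$ whose children satisfy the hypothesis for $j-1$. Let $a$ be a child maximizing $\ell_a$, and let $\tau=2^{-\ell_a}$. With products over the children $b$ of $u$,
$$\mu(f_u^X)\ge1-\prod_b\big(1-\tau\mu(f_b)\big)\ge\tau\Big(1-\prod_b\big(1-\mu(f_b)\big)\Big).$$
For the second inequality, keep each true child independently with probability $\tau$. If any child is true, one survives with probability at least $\tau$. Thus $(j-1)\ell_u\le(j-1)\ell_a\le|V_a|$.

Any other child $b$ gives $\mu(f_u^X)\ge2^{-|V_b|}$, so $\ell_u\le|V_b|$. Adding the two bounds gives $j\ell_u\le|V_u|$.

This settles the case where $v$ is an OR gate. A touched leaf has $\ell=0$. If $v$ is an AND gate, its children are leaves or OR gates of the kind just treated, and $\ell_v$ is the sum of their values. Property 1 now gives the lemma at the root. □

Use Lemma 9 with $j=\lceil n/\lambda\rceil$ when $\lambda\ge\sqrt n$. Otherwise use Lemma 8 with $\theta=\min(\lambda,1)/2$. We obtain the following.

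**Theorem 2:** Let $2^{-n}\le\lambda\le n/\log^3n$. With $O(\kappa(\lambda))$ batches and $O(\kappa(\lambda))$ rounds, Algorithm 1 finds, with probability $1-o(1)$, a monotone read-once formula $h\le f$ with $\#h\ge2^{-\lambda}\#f$.

## 5. Counting Using Membership Queries

It remains to implement the batches. Paying the worst-case price for each batch separately would not match Theorem 1. We give a version of Findmin that is slow only when it discovers many new leaves. Later calls reuse those discoveries.

A *witness* for $x$ is a set $W_x$ with $f(W_x)=1$ and $f(W_x-x)=0$. This is a justifying assignment in the sense of [AHK]. Every minterm inside $W_x$ contains $x$.

### 5.1. Surveys

Let $g$ be a nonconstant restriction of $f$, and let $\eta=1/(16n)$. The *grid* consists of the multiples of $1/(128n^2)$ in $[0,1]$. The functions $\mu_p(g)$ and $I_p(x)$ are $n$-Lipschitz in $p$, so they vary by at most $\eta/8$ over a grid step.

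A *survey* of $g$ is the following single round. For each grid point $p$, draw polynomially many $p$-biased assignments. Query each of them, together with all assignments within Hamming distance two of it. Estimate $\mu_p(g)$ and every $I_p(x)$ within $\eta/8$. Let $\Lambda(p)$ be the set of variables whose estimated influence is at least $\eta/2$.

With a large enough polynomial, except with probability $2^{-n}$, all estimates are accurate and the following hold for every grid point $p$.

(i) If $x\notin\Lambda(p)$, then $I_q(x)\le\eta$ for all $q$ within a grid step of $p$.

(ii) We have a witness for every $x\in\Lambda(p)$.

(iii) $\Lambda(p)$ is charted.

Statement (i) follows from the accuracy of the estimates. For (ii), use a sample on which $x$ was pivotal.

For (iii), call a child *neutral* if it is true under an AND gate or false under an OR gate. Then $I_p(x)$ is the product of the probabilities that the side children on the path to $x$ are neutral. Let $x,y\in\Lambda(p)$. All children hanging off the union of their two paths are neutral with probability at least $I_p(x)I_p(y)\ge(3\eta/8)^2$. So some sample restricts $g$ to $x\wedge y$ or to $x\vee y$. By Lemma 4(d), this reveals whether $x$ and $y$ are adjacent. Reading gates from pairs of influential variables is an idea of distribution-specific learning; see [S].

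### 5.2. The algorithm

The input is a set $W$ with $f(W)=1$ and a charted set $K$.

**Algorithm 2:**

1. Let $Y:=K\cap W$. This is the first *layer*.
2. While $f(Y)=0$:
   - **2a.** Survey the function $g(A)=f(Y\cup A)$, $A\subseteq W-Y$.
   - **2b.** Let $p$ be the grid point whose estimate of $\mu_p(g)$ is closest to $3/8$. Let $p^*$ be a grid point maximizing $|\Lambda(p^*)|$.
   - **2c.** Add the layers $\Lambda(p)$ and $\Lambda(p^*)-\Lambda(p)$ to $Y$. *Report* their variables, with witnesses.
3. Starting from $Y$, trim the layers one at a time. Return the resulting set.

**Lemma 10:** If its surveys succeed, Algorithm 2 returns a minterm contained in $W$ and reports only variables outside $K$. If it reports $u$ variables, it uses $O(1+u^\gamma\log^{1-\gamma}n)$ rounds.

**Proof:** Every layer is charted, so Step 3 can be performed. By monotonicity, a variable that cannot be removed remains so when the set shrinks. The result is therefore a minterm. Reported variables lie in $W-K$.

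Let $g_t$ and $p_t$ be the function and bias of iteration $t$, and let $s_t$ be the number of variables it reports. Since $\mu_0(g_t)=0$ and $\mu_1(g_t)=1$, we have
$$1/4\le\mu_{p_t}(g_t)\le1/2.$$
The Lipschitz bound then gives $1/(4n)\le p_t\le1-1/(2n)$.

We first show that
$$\mu_{p_t}(g_{t+1})\ge3/4.\tag{5}$$
Let $A$ be $p_t$-biased, and obtain $A'$ by resampling the variables outside $\Lambda(p_t)$. Resampling them one at a time and using (i), we get
$$\Pr[g_t(A)\ne g_t(A')]\le n\eta=1/16.$$
The event $g_t(A'\cup\Lambda(p_t))=0$ is independent of $A$ and implies $g_t(A')=0$. As $\Pr[g_t(A)=1]\ge1/4$, this event has probability at most $1/4$. Setting further variables to 1 only helps, which proves (5). In particular $s_t\ge1$, the loop terminates, and the $p_t$ decrease.

Next we bound the slope of $\mu_q(g_t)$ at an arbitrary $q\in(0,1)$. Let $\bar q$ be a nearest grid point. The variables outside $\Lambda(\bar q)$ have total influence at most $1/16$. By the choice of $p^*$, the set $\Lambda(\bar q)$ has at most $s_t$ members. Fix the variables outside it at random with bias $q$, apply Lemma 7, and average. This gives
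$$\frac{d}{dq}\mu_q(g_t)\le\frac{(c_0+1)\,s_t^{1/\alpha}}{q(1-q)}.$$

For $t\ge2$, inequality (5) shows that $\mu_q(g_t)$ rises by at least $1/4$ between $p_t$ and $p_{t-1}$. If there are $m$ iterations, then
$$\sum_{t=2}^m s_t^{-1/\alpha}\le4(c_0+1)\int_{1/(4n)}^{1-1/(2n)}\frac{dq}{q(1-q)}=O(\log n).$$
Since $(1-\gamma)/\alpha=\gamma$, Hölder's inequality gives
$$m-1=\sum_{t=2}^m s_t^{\gamma}\big(s_t^{-1/\alpha}\big)^{1-\gamma}\le u^\gamma\cdot O(\log n)^{1-\gamma}.$$
There are at most $2m+1$ layers, so the whole algorithm takes $O(m+1)$ rounds. □

**Theorem 3:** For a monotone read-once function and $k$ polynomial in $n$, any $k$ adaptively chosen batches of Findmin and Findmax calls can be answered in
$$O\big(k+n^\gamma(k\log n)^{1-\gamma}\big)$$
rounds and polynomial time, with probability $1-o(1)$.

**Proof:** The maxterms of $f$ are the minterms of the monotone read-once function $1-f(V-A)$. We serve them by a separate copy of the procedure, so consider only Findmin.

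Let $U_j$ be the set of all variables reported during batch $j$. In batch $j$, run Algorithm 2 in parallel on the requested sets and also on one witness for each $x\in U_{j-1}$. Every run uses
$$K=U_1\cup\dots\cup U_{j-2}.$$
After the batch we hold a minterm through every variable of $U_1\cup\dots\cup U_{j-1}$. By Lemma 5, one more round charts this set, as the next batch requires.

A variable first reported in batch $j$ belongs to $K$ from batch $j+2$ on. Hence $\sum_j|U_j|\le2n$. By Lemma 10 and concavity, the number of rounds is
$$\sum_{j=1}^kO\big(1+|U_j|^\gamma\log^{1-\gamma}n\big)=O\big(k+n^\gamma(k\log n)^{1-\gamma}\big).$$
Each batch has at most $n$ extra calls. So there are polynomially many surveys, and all succeed with probability $1-o(1)$. We stop if the round bound is exceeded. □

Since $\kappa(\lambda)\le n$, Theorems 2 and 3 give an upper bound matching Theorem 1.

**Theorem 4:** For $2^{-n}\le\lambda\le n/\log^3n$, computing a $\lambda$-estimate for monotone read-once formulas takes $\tilde\Theta(n^\gamma\kappa(\lambda)^{1-\gamma})$ rounds of polynomially many membership queries. The upper bound is attained in polynomial time.

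## 6. Extensions and open problems

**Theorem 5:** For monotone read-once formulas, each of the following takes $\tilde\Theta(n^{(1+\gamma)/2})$ rounds:

(a) producing an assignment whose distribution is within total variation distance $1/3$ of uniform on the satisfying assignments;

(b) finding a minterm of minimum size.

**Proof:** For the lower bounds, use the formulas of Theorem 1 with $\lambda=\sqrt n$.

Since $\mu(f^0)=o(\mu(f^1))$, a sampler for $f^1$ outputs an assignment on which $f^0$ and $f^1$ differ with probability at least $2/3-o(1)$. If it used fewer than $kr$ rounds, querying its output would contradict Lemma 3.

Every minterm of $f^0$ satisfies some $C_{i,1}$, so it has at least $L\ge3\sqrt n$ variables. But $f^1$ has a minterm with at most $k\beta<\sqrt n$ variables. A smallest minterm therefore reveals $z$, and Lemma 3 applies again.

For the upper bound in (a), use Lemma 8 with $\theta=1/10$ and Theorem 3. Then sample from the known formula $f^X$ by dynamic programming on its tree.

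For (b), let $S$ be a smallest minterm and let $x\in S$. Let $u_1,\dots,u_d$ be the OR gates above $x$, from the bottom up. Between consecutive ones lies an AND gate with a side child meeting $S$. So $|S\cap V_{u_i}|\ge i$. A side child of $u_i$ must then have at least $i$ leaves, since otherwise one of its minterms could replace $S\cap V_{u_i}$ and make $S$ smaller.

It follows that $d(d+1)/2\le n$, so $x$ has depth at most $2\sqrt{2n}+1$. By Property 1, $S\subseteq X$ after $O(\sqrt n)$ iterations of Algorithm 1. A smallest minterm of $f^X$ is then a smallest minterm of $f$, and dynamic programming finds one. Theorem 3 bounds the rounds. □

Hellerstein and Karpinski also asked about finding an arbitrary minterm in parallel. That problem corresponds to one end of our trade-off.

**Corollary:** Finding some minterm of a monotone read-once formula takes $\tilde\Theta(n^\gamma)$ rounds.

**Proof:** The upper bound is Theorem 3 with $k=1$. Conversely, suppose $R$ rounds suffice. Run $n$ copies and check their outputs in one more round; this makes failure exponentially unlikely. Applied to restrictions of $f$ and of its dual, this answers a batch in $R+1$ rounds. Theorem 2 with $\lambda=n/\log^3n$ then gives a $\lambda$-estimate in $O((R+1)\log^3n)$ rounds. Theorem 1 forces $R=\tilde\Omega(n^\gamma)$. □

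Two questions remain. We have not determined the powers of $\log n$ in Theorem 4. Also, our rounds contain a large polynomial number of queries, and we do not know whether nearly linear rounds can attain the same bounds.

## 7. Summary

Table 1 gives the number of rounds of polynomially many membership queries that a randomized algorithm needs for a monotone read-once formula on $n$ variables.

| Task | Rounds |
|---|---|
| Find some minterm | $n^{\gamma}=n^{0.234\ldots}$ |
| Count within a factor $2^\lambda$, for $\sqrt n\le\lambda\le n/\log^3n$ | $n/\lambda^{1-\gamma}$ |
| Count within any factor from $1+2^{-\sqrt n}$ to $2^{\sqrt n}$ | $n^{(1+\gamma)/2}=n^{0.617\ldots}$ |
| Sample a nearly uniform satisfying assignment | $n^{(1+\gamma)/2}$ |
| Find a smallest minterm | $n^{(1+\gamma)/2}$ |
| Count within a factor $1+2^{-b}$, for $\sqrt n\le b\le n$ | $n^\gamma b^{1-\gamma}$ |

Table 1: Upper and lower bounds, matching up to polylogarithmic factors
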